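# The efficiency bound of multivariable Mendelian randomization with many weak instrumental variables and overlapping cohorts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mendelian randomization (MR) estimates causal effects from cohorts that may overlap in any pattern, often with as many instrumental variables (IVs) as individuals. The genetic effects then cannot be estimated consistently. Bias corrections are available in this regime, but they do not tell us the smallest achievable variance. This paper determines that variance for normally distributed genotypes.

First, we prove that the whole genome carries no more information about the causal effect than one polygenic score per exposure. The scores are the Bayes predictors trained on all cohorts, treated as if they came from an external study. Second, we show that cross-fitting attains this bound, with a normal limit and ordinary standard errors. The results allow any pattern of sample overlap and a general distribution of genetic effects, and they cover binary and nonlinear outcome models. In the random effect model they hold at almost every ratio of individuals to variants, and the estimate does not need to know the distribution of the effects.

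## 1 Introduction

Genome-wide association studies (GWAS) have shown that a complex trait typically depends on thousands of variants with small effects. Multivariable MR uses these variants as IVs for $p$ exposures. The data come from $p+1$ cohorts, one for each trait, which may share none, some or all of their participants.

Yang, Lorincz-Comi and Zhu (2023) studied this design with random genetic effects and a growing number $m$ of variants. They described how sample overlap biases the inverse-variance weighted estimate, and they removed the bias with an estimating equation called MRBEE. Their covariance formula acquires an additional term once $m$ is proportional to the sample size. This raises the question of how much of that variance is unavoidable, and how the answer depends on the overlap and on the genetic architecture.

The earlier efficiency results that we know concern narrower settings. Inoue and Solon (2010) treat two independent samples and a fixed number of IVs. Under the asymptotics of Bekker (1994), optimality theory covers one sample, a linear outcome and fewer IVs than individuals, usually within a class of invariant or otherwise restricted procedures (Hahn, 2002; Chamberlain and Imbens, 2004; Chioda and Jansson, 2009; Kolesár, 2018). Van der Laan, Kallus and Bibaut (2025) develop an efficiency theory for nonparametric IV models with many weak instruments, and Schur et al. (2026) study estimation from unpaired samples.

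Work on summary data treats the variants as independent observations (Ye, Shao and Kang, 2021; Wu, Kang and Ye, 2024). In that model, weighting each variant by the posterior mean of its effect is known to be advantageous (Zhao et al., 2019; see also Bickel and Ritov, 1987). This idea is the closest precursor of our bound. It does not settle the problem, because the likelihood of the cohorts factorizes neither over variants nor over individuals.

The first contribution of this paper is a lower bound for all estimates, including those that use individual-level data. It is the classical efficiency bound of a study with only $p$ IVs, whose accuracy equals that of the Bayes polygenic score (Theorem 2). For a linear outcome it has a closed form for every overlap pattern (Theorem 5).

The second contribution is an estimate that attains the bound (Theorems 3 and 4). It uses cross-fitting, which is an established device (Angrist and Krueger, 1995; Chernozhukov et al., 2018; Denault et al., 2022). The usual analysis requires a consistent first stage. Without one, the folds can be correlated at leading order, as Jiang et al. (2022) showed for a related estimate. We prove that this correlation cancels when a Bayes first stage is combined with an efficient second stage.

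Section 2 gives the model and the lower bound, section 3 gives the estimate, and section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2 Mendelian Randomization

### 2.1 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. For matrices and operators they are the Frobenius norm and inner product. The operator $X\otimes Y$ maps $v$ to $\langle Y,v\rangle X$. The letter $C$ denotes constants that do not depend on the dimensions.

### 2.2 Mendelian randomization model

The cohorts contain $N$ distinct individuals in total. The matrix $B\in\mathbb R^{m\times p}$ of genetic effects is random, and $m$ may depend on $N$ in any way. Given $B$, the individuals are independent. Each has a genotype $g\sim\mathcal N(0,I_m)$, genetic values $h=B^\top g$, and exposures

$$x=Ah+u .$$

The noise $u$ is centered normal. The invertible matrix $A$ represents the unknown scale of the effects, and its true value is normalized to $I_p$. The outcome $y$ is a function of $x$ and a noise term $v$. The pair $(u,v)$ is independent of $(g,B)$, and dependence between $u$ and $v$ represents confounding.

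Each individual independently receives a set $T$ of recorded traits, with known probabilities $\pi_T$. Every trait is recorded with positive probability. This covers disjoint cohorts, identical cohorts and all partial overlaps.

Let $z$ consist of $T$ and the recorded values. Write $f_\eta(z\mid h)$ for its density, where $\eta=(\theta,\zeta)$ ranges over an open Euclidean set, $\theta$ is the causal effect, and $\zeta$ is a nuisance parameter. The true value is $\eta^\circ$. We observe $D_i=(g_i,z_i)$ for $i\le N$. Three examples, each with $(u,v)$ jointly normal and nondegenerate, are:

- **(E1)** The linear outcome $y=\theta^\top x+v$, with any overlap.
- **(E2)** The disease outcome $y=1\{\mu+\theta^\top x+v>0\}$ with $\mathrm{var}(v)=1$, where a positive fraction of individuals have all traits recorded.
- **(E3)** The dose-response model $y=\theta^\top P(x)+v$, where $P$ is a vector of linearly independent polynomials and all exposures are recorded whenever $y$ is.

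### 2.3 Mendelian randomization with a polygenic score

**Definition 1 (Bayes polygenic score).** Let $\mathcal F_n=\sigma(D_1,\dots,D_n)$ and $\bar B_n=\mathrm E(B\mid\mathcal F_n)$. The Bayes polygenic score of a new individual is $\bar B_n^\top g$.

**Definition 2 (Score model).** In the score model with accuracy $q\succ0$, one observes $\omega\sim\mathcal N(0,q)$ in $\mathbb R^p$ and $z\sim f_\eta(\cdot\mid\omega)$. Its Fisher information for $\eta$ is $\mathcal I(\eta,q)$.

**Condition 1 (Regularity conditions).**

- **(C1)** $\|B\|\le L$ for a constant $L$, and $B^\top B\to\Psi$ in probability.
- **(C2)** The parameter $\eta$ is identifiable from $f_\eta$, and $\mathcal I(\eta,q)$ is nonsingular for $q\succ0$. The following hold locally uniformly in $\eta$. The density $f_\eta$ is bounded. The function $\log f_\eta$ and each of its derivatives in $(\eta,h)$ are continuous and have polynomial growth in $(z,h)$. Each moment of $z$ given $h$ has polynomial growth in $h$.
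- **(C3)** For every invertible $A'$ and every $V\succeq0$,
$$\int f_\eta(z\mid h)\,\mathcal N(dh;A'\omega,V)=f_{\tau(\eta,A',V)}(z\mid\omega),$$
where $\tau$ is smooth, leaves $\theta$ unchanged, and has an invertible derivative $\partial_\eta\tau$.
- **(C4)** Let $B'$ be a further draw from the posterior given $\mathcal F_n$. For each rational $t$ near 1, $B^\top B'$ converges in probability to a constant matrix $q(t)$ whenever $n/N\to t$. The function $q$ is differentiable at 1, and $q(1)\succ0$.

Condition (C3) says that genetic variation missed by a score can be absorbed into $u$. It reflects the exclusion restriction. In the examples, $\tau$ replaces $A$ by $AA'$ and adds $AVA^\top$ to $\mathrm{cov}(u)$.

The examples also satisfy (C2), since their likelihoods are products of normal and probit terms. In (E1) we take $\zeta$ to consist of $A$ and those entries of $\mathrm{cov}(u,\theta^\top u+v)$ that occur in some recorded set.

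The matrix $q(t)$ in (C4) is the covariance explained by the Bayes score after $tN$ individuals. The rows of $B$ need not be independent or dense. Linkage disequilibrium with matrix $R$ is therefore included, on replacing $(g,B)$ by $(R^{-1/2}g,R^{1/2}B)$.

By the *random effect model* we mean that the rows of $\sqrt m\,B$ are independent draws from a fixed law $G$ with second moment matrix $\Psi\succ0$. We condition on $\|B\|\le L$, where $L^2>\mathrm{tr}\,\Psi$; this event has probability tending to one. In this model (C4) holds automatically.

**Theorem 1.** *Suppose that (C2) and the random effect model hold. Every sequence $m\to\infty$ has a subsequence along which (C1) and (C4) hold with $N=\lfloor\alpha m\rfloor$, for Lebesgue-almost every $\alpha>0$.*

The subsequence serves only to make $\mathrm E(\bar B_n^\top\bar B_n)$ converge. Some ratios $\alpha$ have to be excluded, because the accuracy can jump at a phase transition (Barbier et al., 2019).

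### 2.4 Asymptotic lower bound

Put $\eta_t=\tau(\eta^\circ,I_p,\Psi-q(t))$ and $\mathcal I_t=\mathcal I(\eta_t,q(t))$, and define

$$V^*=\text{the }\theta\text{-block of }\mathcal I_1^{-1}.$$

Let $\mathcal U_N(H)=\{\eta:\sqrt N\|\eta-\eta^\circ\|\le H\}$.

**Theorem 2.** *Suppose that (C1)–(C4) hold. For every vector $e\ne0$,*

$$\liminf_{H\to\infty}\ \liminf_{N\to\infty}\ \inf_{\tilde\theta}\ \sup_{\eta\in\mathcal U_N(H)}\mathrm E_\eta\min\big[N\{e^\top(\tilde\theta-\theta)\}^2,\ H^3\big]\ \ge\ e^\top V^*e .$$

*The infimum is over all estimates based on $D_1,\dots,D_N$, including those that know the law of $B$.*

The bound applies in particular to every method based on GWAS summary statistics. Given $\Psi$, the number of variants and the genetic architecture affect it only through the $p\times p$ matrix $q(1)$.

## 3 Cross-fitted Score Estimate

### 3.1 Estimation of causal effect

**Definition 3 (Optimal learner).** A rule that computes $\hat B_n$ from $n$ individuals, with $\|\hat B_n\|\le L$, is an optimal learner if

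$$\mathrm E\|\hat B_n-B\|^2-\mathrm E\|\bar B_n-B\|^2\to0$$

under $\eta^\circ$, whenever $n/N$ tends to a rational number near 1.

The definition requires no rate of convergence, and $\hat B_n$ need not be consistent for $B$.

Fix a compact parameter set $\mathcal K$ whose interior contains $\eta^\circ$ and $\eta_1$. Divide the individuals into $K$ equal folds, discarding any remainder.

1. For each fold $k$, compute $\hat B^{(k)}$ from all traits recorded in the other folds.
2. In fold $k$, maximize $\sum_i\log f_\eta(z_i\mid\hat B^{(k)\top}g_i)$ over $\mathcal K$, and call the $\theta$-component $\hat\theta_k$.
3. Let $\hat\theta$ be the average of the $\hat\theta_k$. Let $\hat V$ be the average of the $\theta$-blocks of the inverse observed information matrices, normalized per individual.

**Theorem 3.** *Suppose that (C1)–(C4) hold and that the learner is optimal. For every $e\ne0$ and $H>0$,*

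$$\lim_{K\to\infty}\ \limsup_{N\to\infty}\ \sup_{\eta\in\mathcal U_N(H)}\ \sup_{w\in\mathbb R}\left|\Pr\nolimits_\eta\left\{\frac{\sqrt N\,e^\top(\hat\theta-\theta)}{(e^\top V^*e)^{1/2}}\le w\right\}-\Phi(w)\right|=0 .$$

*The same statement holds with $\hat V$ in place of $V^*$.*

The bound in Theorem 2 is therefore exact. Each individual serves both to train the score and to estimate $\theta$, and this reuse costs nothing at first order.

### 3.2 Estimation of polygenic score

The posterior mean is an optimal learner, but it depends on unknown quantities. The next result removes this dependence.

**Theorem 4.** *In the setting of Theorem 1, one learner, which depends on neither $G$ nor $\eta^\circ\in\mathcal K$, is optimal for almost every $\alpha$.*

Hence knowing the distribution of the genetic effects would not lower the variance for $\theta$.

### 3.3 Linear outcome

In (E1), let $\vartheta=(\theta^\top,-1)^\top$, $J=(I_p,\theta)^\top$ and $q=q(1)$. Let $\Sigma$ be the limiting covariance matrix of $(x^\top,y)^\top$, and put

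$$\Upsilon=\Sigma-JqJ^\top,\qquad \Lambda=\sum_T\pi_T\,\big[(\Upsilon_{TT})^{-1}\big].$$

The brackets pad a matrix with zeros to size $(p+1)\times(p+1)$.

**Theorem 5.** *In (E1), $V^*=(\vartheta^\top\Lambda^{-1}\vartheta)\,q^{-1}$.*

For complete overlap the formula reduces to $\mathrm{var}(v)\,q^{-1}$. This is the easy case, since the residuals $v_i$ are then independent of the part of the data that informs $B$. For an outcome cohort of size $n_0$ and a disjoint exposure cohort of size $n_1$, the optimal covariance of $\hat\theta$ is

$$\left\{\frac{\sigma_{yy}-\theta^\top q\theta}{n_0}+\frac{\theta^\top(\Sigma_{xx}-q)\theta}{n_1}\right\}q^{-1}.$$

When $q=\Psi$, this is the classical covariance of two-sample two-stage least squares.

For one exposure and centered normal effects, the posterior covariance is a resolvent of a weighted sample covariance matrix. The Marchenko–Pastur equation (Silverstein and Bai, 1995) then gives

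$$(\Psi-q)^{-1}=\Psi^{-1}+\alpha J^\top\Lambda J .$$

For example, take disjoint cohorts with $n_0=n_1=m$, $\theta=1$, $\Psi=0.3$, $\sigma_{xx}=1$ and $\sigma_{yy}=2$. Then $q=0.0987$ and the optimal variance is $28.4/m$. The formula for MRBEE in Theorem 3(ii) of Yang et al. (2023) gives $54.4/m$.

## 4 Discussion

With many weak IVs, efficient MR reduces to optimal polygenic prediction followed by a classical analysis with $p$ IVs. The score should be trained on every trait, including the outcome, and no discovery sample needs to be set aside. Theorem 5 also allows designs with different overlaps to be compared.

The results have limits. Genotypes are normal, the phenotype model is parametric, and there is no horizontal pleiotropy. The condition $q(1)\succ0$ excludes dense effects with $m/N\to\infty$. The estimate uses individual-level data, and its standard errors are justified only for an optimal learner. The learner in Theorem 4 is not claimed to be computationally efficient, although Theorem 3 applies to any fast learner that reaches the Bayes risk.

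## A Proof

We extend $D_1,D_2,\dots$ to an infinite sequence. A *local sequence* is a sequence $\eta^N=\eta^\circ+O(N^{-1/2})$. The symbol $\nabla$ denotes differentiation in $\omega$.

Let $\tilde x_s$ equal $x_s/\Pr(s\in T)$ if exposure $s$ is recorded, and zero otherwise. Then $\mathrm E(g\tilde x^\top\mid B)=BA^\top$. If $\|b\|\le L$ and $\psi=\psi(z,b^\top g)\in\mathbb R^p$ has polynomial growth, Hölder's inequality gives

$$\sup_{\|v\|=1}\mathrm E\{\langle v,g\psi^\top\rangle^4\mid B\}\le C. \tag{1}$$

### A.1 Preliminary lemmas

**Lemma A.1.** *(i) For random elements $X$ and $Y$,*
$$\|\mathrm E(X\otimes Y)\|^2\le \mathrm E\|X\|^2\sup_{\|v\|=1}\mathrm E\langle v,Y\rangle^2 .$$
*(ii) Along a local sequence, let $D$ be an individual that is independent of a $\sigma$-field $\mathcal F$ given $B$. For any square integrable $U$ determined by $B$ and $\mathcal F$,*
$$\|\mathrm{cov}(U,B\mid\mathcal F)\|^2\le C\,\mathrm E\big\{\|\mathrm E(U\mid\mathcal F,D)-\mathrm E(U\mid\mathcal F)\|^2\mid\mathcal F\big\}.$$

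*Proof.* For (i), apply the Cauchy–Schwarz inequality to each coordinate of $X$ and sum. For (ii), put $X=\mathrm E(U\mid\mathcal F,D)-\mathrm E(U\mid\mathcal F)$ and $Y=g(A^{-1}\tilde x)^\top$. Since $\mathrm E(Y\mid B,\mathcal F)=B$, the covariance equals $\mathrm E(X\otimes Y\mid\mathcal F)$. Now use (i) and (1). ∎

The next lemma is the projection argument of Diaconis and Freedman (1984).

**Lemma A.2.** *Assume (C1). Let $\bar B$ and $B'$ be the posterior mean and a posterior draw given $\mathcal F$, and suppose that $B^\top B'-\bar B^\top\bar B\to0$ in probability. Let $g$ be an independent genotype and put*
$$V=\mathrm E\{(B-\bar B)^\top(B-\bar B)\mid\mathcal F\}=\Psi-\bar B^\top\bar B+o_P(1).$$
*Then the bounded Lipschitz distance between the law of $B^\top g$ given $(\mathcal F,g)$ and $\mathcal N(\bar B^\top g,V)$ tends to zero in probability. For a continuous function of polynomial growth, the difference of its two integrals tends to zero in every $L^k$.*

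*Proof.* Fix $v\in\mathbb R^p$. Given $\mathcal F$, the mean squared difference of the two characteristic functions at $v$ is

$$\mathrm E\big(e^{-\|(B-B')v\|^2/2}\mid\mathcal F\big)-2e^{-v^\top Vv/2}\,\mathrm E\big(e^{-\|(B-\bar B)v\|^2/2}\mid\mathcal F\big)+e^{-v^\top Vv}.$$

The two squared norms equal $2v^\top Vv+o_P(1)$ and $v^\top Vv+o_P(1)$, so this tends to zero. All moments of $B^\top g$ and $\bar B^\top g$ are bounded, which gives tightness and uniform integrability. ∎

**Lemma A.3.** *Assume (C1), (C2) and (C4). Along any local sequence, (C4) holds with the same $q$, and an optimal learner satisfies $\mathrm E\|\hat B_n-\bar B_n\|^2\to0$. Here the posteriors are computed under $\eta^N$.*

*Proof.* Let $\lambda(B)$ be the likelihood ratio of $\eta^N$ to $\eta^\circ$ for $n=O(N)$ individuals given $B$. By (C2), $\log\lambda(B)$ has bounded second moment under both laws. Let $\bar\lambda$ be the posterior mean of $\lambda(B)$ under $\eta^\circ$.

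The likelihood ratio for $(B,B',D_1,\dots,D_n)$ is $\lambda(B)\lambda(B')/\bar\lambda$. It is tight under $\eta^N$, because $1/\bar\lambda$ has mean one. Thus convergence in probability transfers from $\eta^\circ$ to $\eta^N$.

This proves (C4) and gives $\|\hat B_n-B\|^2\to\mathrm{tr}\{\Psi-q(t)\}$ in probability under $\eta^N$. The limit is also the limiting Bayes risk, so the last claim follows from Pythagoras' theorem. ∎

Fix $e$ and pad it with zeros to the dimension of $\eta$. Put

$$a_t(z,\omega)=e^\top\mathcal I_t^{-1}\partial_\eta\log f_{\eta_t}(z\mid\omega),\qquad \phi_t=\nabla\log f_{\eta_t}(z\mid\omega),\qquad\sigma^2=e^\top V^*e .$$

**Lemma A.4.** *In the score model $(\eta_t,q(t))$, $\mathrm E(\phi_t\nabla a_t^\top)=0$.*

*Proof.* Drop the index $t$. Since $\mathrm E(a\,\partial_\eta\log f)=e$, the function $a$ is orthogonal to the score of any path on which $\theta$ is constant. Varying $A'$ and $V$ in (C3) gives

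$$\mathrm E(a\phi\omega^\top)=0,\qquad \mathrm E(a\nabla^2f/f)=0 .$$

The function $k(\omega)=\int a\nabla f\,dz$ has Jacobian $\int(\nabla f\nabla a^\top+a\nabla^2f)\,dz$. By Gaussian integration by parts, the mean of this Jacobian is $\mathrm E(a\phi\omega^\top)q^{-1}=0$. Subtracting the second identity proves the claim. ∎

### A.2 Specific lemmas

Throughout this subsection (C1)–(C4) hold and we work along a local sequence. We control the influence of one individual by averaging over the sample size. Such averaging is familiar from Montanari (2008) and Reeves and Pfister (2019).

A *window* consists of rationals $t_0<t_1$ and integers $n_j=t_jN+O(1)$. Put $\varepsilon=t_1-t_0$. We consider windows that shrink to the point 1 and satisfy

$$\mathrm{tr}\{q(t_1)-q(t_0)\}\le C\varepsilon .\tag{2}$$

Sums run over $n_0\le n<n_1$, and maxima also include $n_1$. We write $\overline{\mathrm E}$ for $\limsup_{N\to\infty}\mathrm E$. The notation $o(\varepsilon)$ refers to the shrinking of the window after this limit. None of the bounds depends on the local sequence.

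Define

$$\Delta_n=\bar B_{n+1}-\bar B_n,\qquad \mathcal C_n=\mathrm{cov}(B\mid\mathcal F_n),\qquad \mathrm E_n=\mathrm E(\cdot\mid B,\mathcal F_n),\qquad d_n=\mathrm E_n\|\Delta_n\|^2+\|\mathcal C_n\|^2 .$$

Let $\tau_t'=\partial_\eta\tau(\eta^\circ,I_p,\Psi-q(t))$, and choose the direction

$$\dot\eta=(\tau_1')^{-1}\mathcal I_1^{-1}e .$$

Since $\tau$ preserves $\theta$, we have $e^\top\dot\eta=\sigma^2$. Put

$$f=f_{\eta^N},\qquad\dot f=\dot\eta^\top\partial_\eta f_{\eta^N},\qquad s_t=(\tau_t'\dot\eta)^\top\partial_\eta\log f_{\eta_t}.$$

Then $s_1=a_1$. By (C3), smoothing the limits of $f$ and $\dot f$ in $h$ by $\mathcal N(0,\Psi-q(t))$ gives $f_{\eta_t}$ and $s_tf_{\eta_t}$.

For fixed $(g,z)$, let $\ell_n$ and $\dot\ell_n$ be the averages of $f(z\mid B^\top g)$ and $\dot f(z\mid B^\top g)$ over the posterior given $\mathcal F_n$. Put $\omega=\bar B_{n_0}^\top g$, and evaluate $\bar f=f_{\eta_{t_0}}$, $\phi=\phi_{t_0}$ and $s_{t_0}$ at $(z,\omega)$. Define the remainders

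$$\rho_n=\ell_{n+1}-\ell_n-\nabla\bar f^\top\Delta_n^\top g,\qquad \dot\rho_n=\dot\ell_{n+1}-\dot\ell_n-\nabla(s_{t_0}\bar f)^\top\Delta_n^\top g .$$

When $(g,z)$ is a further individual, $M_n=\dot\ell_n/\ell_n=\mathrm E(\dot f/f\mid\mathcal F_n,g,z)$ is a martingale. For $R\ge2$, let $\mathcal G$ be the event

$$\|z\|\le R,\qquad\|\omega\|\le R,\qquad\max_n|\ell_n/\bar f-1|\le1/R,\qquad\max_n|M_n-s_{t_0}|\le1/R .$$

**Lemma A.5.** *(i) We have $\overline{\mathrm E}X^2\le C\varepsilon^2$ when $X$ is any of*
$$\sum\|\Delta_n\|^2,\qquad\sum d_n,\qquad\max\|\bar B_n-\bar B_{n_0}\|^2,\qquad\sum(M_{n+1}-M_n)^2 .$$
*Moreover, $\mathrm EM_{n_1}^2$ tends to the second moment of $s_{t_1}$ in its score model.*

*(ii) $\overline{\mathrm E}\int_{\|z\|\le R}\sum(\rho_n^2+\dot\rho_n^2)\,dz\le C_R\varepsilon^2$.*

*(iii) $\limsup_N\Pr(\mathcal G^c)\le C/R+C_R\varepsilon$.*

*Proof.* Take conditional expectations in (C4). Both $B^\top\bar B_{n_j}$ and $\bar B_{n_j}^\top\bar B_{n_j}$ tend to $q(t_j)$, and $\bar B_{n_1}^\top\bar B_{n_0}$ tends to $q(t_0)$. Hence

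$$\|\bar B_{n_1}-\bar B_{n_0}\|^2\to\mathrm{tr}\{q(t_1)-q(t_0)\}.\tag{3}$$

The vectors $\omega$, $\xi=(\bar B_{n_1}-\bar B_{n_0})^\top g$ and $h-\omega-\xi$ converge, with all moments, to independent normal vectors. Their covariances are $q(t_0)$, $q(t_1)-q(t_0)$ and $\Psi-q(t_1)$.

(i) The Burkholder and Doob inequalities in Hilbert space, with (2) and (3), handle the first and third quantities. Lemma A.1 gives $\|\mathcal C_n\|^2\le C\,\mathrm E(\|\Delta_n\|^2\mid\mathcal F_n)$. The second quantity then follows from the dual Doob inequality

$$\Big\|\sum\mathrm E(X_n\mid\mathcal H_n)\Big\|_{L^2}\le2\Big\|\sum X_n\Big\|_{L^2},$$

which holds for $X_n\ge0$ and any filtration $\mathcal H_n$.

By Lemma A.2 and the boundedness of the density of $z$, we have $M_{n_j}-s_{t_j}(z,\bar B_{n_j}^\top g)\to0$ in probability. All moments are bounded, so the convergence holds in every $L^k$. Smoothness of $s_t$ gives $\overline{\mathrm E}(M_{n_1}-M_{n_0})^4\le C\varepsilon^2$, and Burkholder's inequality completes (i).

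(ii) For fixed $z$, the $\rho_n$ are martingale differences. By Lemma A.2,

$$\mathrm E\sum\rho_n^2=\mathrm E(\ell_{n_1}-\ell_{n_0}-\nabla\bar f^\top\xi)^2\longrightarrow \mathrm E\{f_{\eta_{t_1}}(z\mid\omega+\xi)-\bar f-\nabla\bar f^\top\xi\}^2 .$$

In the limit, $\bar f$ is the average of $f_{\eta_{t_1}}(z\mid\omega+\xi)$ over $\xi$. Taylor's theorem bounds the right side by $C_R\varepsilon^2$. The same argument applies to $\dot\rho_n$, and dominated convergence allows integration over $z$.

(iii) Lemma A.2 and Doob's inequality give, for $\|z\|\le R$,

$$\overline{\mathrm E}\max_n\{(\ell_n-\bar f)^2+(\dot\ell_n-s_{t_0}\bar f)^2\}\le C_R\varepsilon .$$

The density of $z$ is bounded above, and $\bar f$ is bounded below on compact sets. Markov's inequality gives (iii). ∎

The next lemma is the cancellation behind both Theorem 2 and Theorem 3.

**Lemma A.6.** *Let $Y_n$ be $g\nabla a_{t_0}(z,\omega)^\top$ evaluated at $(g,z)=D_{n+1}$, or this matrix minus its $\mathrm E_n$-mean. Then $\Gamma_n=\mathrm E_n(\Delta_n\otimes Y_n)$ satisfies*
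$$\overline{\mathrm E}\sum\|\Gamma_n\|^2=o(\varepsilon).$$

*Proof.* For fixed $(g,z)$ put

$$r_n=\mathrm{cov}\{B,\ f(z\mid B^\top g)-\nabla\bar f^\top B^\top g\mid\mathcal F_n\}.$$

The posterior mean of the second argument has increments $\rho_n$. Lemmas A.1(ii) and A.5(ii) therefore give

$$\overline{\mathrm E}\int_{\|z\|\le R}\sum\|r_n\|^2dz\le C_R\varepsilon^2.\tag{4}$$

At $(g,z)=D_{n+1}$, Bayes' formula reads $\ell_n\Delta_n=\bar f\,\mathcal C_n(g\phi^\top)+r_n$.

Let $\chi_n$ indicate that $\|z\|\le R$, $\|\omega\|\le R$ and $|\ell_n/\bar f-1|\le1/R$. For every $n$,

$$\mathrm E_n(1-\chi_n)\le\kappa:=\Pr(\mathcal G^c\mid B,\mathcal F_{n_1}).$$

We decompose

$$\Delta_n=\mathcal C_n(g\phi^\top)+(1-\chi_n)\Delta_n+\Big(\frac{\chi_n\bar f}{\ell_n}-1\Big)\mathcal C_n(g\phi^\top)+\frac{\chi_nr_n}{\ell_n}\tag{5}$$

and bound the squared norm of each term's contribution to $\Gamma_n$.

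*The last three terms.* For the second term, attach $1-\chi_n$ to $Y_n$. Lemma A.1(i) and (1) give the bound $Cd_n\kappa^{1/2}$.

The third contribution is $\mathcal C_n$ times an operator. By (1), that operator has spectral norm at most $C(R^{-1}+\kappa^{1/2})$.

The fourth is bounded by $C_R\mathrm E_n(\chi_n\|r_n\|^2)$, again by Lemma A.1(i). By (4) and Lemma A.5, the three terms together contribute at most

$$C\varepsilon\,(C/R+C_R\varepsilon)^{1/2}+C_R\varepsilon^2$$

to $\overline{\mathrm E}\sum\|\Gamma_n\|^2$. Since $R$ is arbitrary, this is $o(\varepsilon)$.

*The first term.* Let $W=(B,\bar B_{n_0})$. Given $W$, the law of $(z,\omega)$ depends on $g$ only through $W^\top g$. Gaussian integration by parts gives, for $j,k\le p$,

$$\mathrm E_n(\phi_j\,\partial_ka_{t_0}\,gg^\top)=\mathrm E_n(\phi_j\,\partial_ka_{t_0})\,I_m+WH_{jk}W^\top,\qquad \mathrm E_n(\phi_jg)=WH_j,$$

with bounded $H_{jk}$ and $H_j$. The coefficient of $I_m$ does not depend on $n$, and it tends to zero in probability by Lemma A.4.

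It remains to show that $\overline{\mathrm E}\sum\|\mathcal C_n(we_j^\top)\|^2=o(\varepsilon)$ for each column $w$ of $W$ and each coordinate vector $e_j\in\mathbb R^p$.

If $w$ is a column of $\bar B_{n_0}$, then $\mathcal C_n(we_j^\top)=\mathrm{cov}(B,w^\top Be_j\mid\mathcal F_n)$. By Lemma A.1(ii), the expected sum is at most $C\,\mathrm{var}(w^\top Be_j)$, which tends to zero.

If $w$ is a column of $B$, let $\bar w_n$ be its posterior mean and write

$$w=\bar w_{n_0}+(\bar w_n-\bar w_{n_0})+(w-\bar w_n).$$

The first part has just been treated. The second contributes $O(\varepsilon^2)$ by Lemma A.5(i). For the third, the conditional mean given $\mathcal F_n$ is at most $\|\mathcal C_n\|^3$. Its contribution is therefore at most $\overline{\mathrm E}(\sum d_n)^{3/2}=O(\varepsilon^{3/2})$. ∎

**Lemma A.7.** *Let $I_N$ be the Fisher information of $D_1,\dots,D_N$ at $r=0$ along the path $\eta^N+r\dot\eta/\sqrt N$. Then $\limsup_NI_N\le\sigma^2$.*

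*Proof.* Take $t_0=1$, $n_0=N$ and $t_1=1+\varepsilon$. This window satisfies (2) by (C4). Write $a=a_1=s_1$ and $Y=g\nabla a^\top$.

*Step 1: linearization.* We claim that

$$\overline{\mathrm E}\sum\big(M_{n+1}-M_n-\langle Y,\Delta_n\rangle\big)^2=o(\varepsilon).\tag{6}$$

The definitions give

$$\ell_{n+1}(M_{n+1}-M_n)=\bar f\,\{\nabla a+(a-M_n)\phi\}^\top\Delta_n^\top g+\dot\rho_n-M_n\rho_n .$$

By Lemma A.5, the event $\mathcal G$ therefore contributes at most $C\varepsilon/R^2+C_R\varepsilon^2$ to (6).

By (1) and Lemma A.5(i), both $\sum(M_{n+1}-M_n)^2$ and $\sum\langle Y,\Delta_n\rangle^2$ have limiting $L^2$ norm $O(\varepsilon)$. Thus $\mathcal G^c$ contributes at most $C\varepsilon(C/R+C_R\varepsilon)^{1/2}$. This proves (6).

*Step 2: the cross term.* Add two individuals $D'$ and $D''$ to $\mathcal F_n$, and let $S'$ and $S''$ be their values of $\dot f/f$. The score of the observed data is the posterior mean of the score given $B$. By exchangeability, the information in the $n+2$ individuals is

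$$\frac{n+2}N\,\mathrm EM_{n+1}^2+\frac{(n+2)(n+1)}N\,c_n,\tag{7}$$

where

$$c_n=\mathrm E\{\mathrm E(S'\mid\mathcal F_n,D',D'')\,\mathrm E(S''\mid\mathcal F_n,D',D'')\}.$$

Let $M'=\mathrm E(S'\mid\mathcal F_n,D')$ and $\delta'=\mathrm E(S'\mid\mathcal F_n,D',D'')-M'$. Define $M''$ and $\delta''$ symmetrically.

Given $(B,\mathcal F_n)$, the two individuals are independent and $S'$, $S''$ have mean zero. Hence $\mathrm E(M'S'')=\mathrm E(M''S')=0$, and

$$c_n=\mathrm E(\delta'\delta'')-\mathrm E(M'M'')=\mathrm E(\delta'\delta'')-\mathrm E(\mathrm E_nM')^2\le\mathrm E(\delta'\delta'').$$

Let $\Delta'$ and $\Delta''$ be the changes in $\bar B_n$ from adding $D'$ alone and $D''$ alone. By (6) and the Cauchy–Schwarz inequality, we may replace $\delta'\delta''$ by $\langle Y',\Delta''\rangle\langle Y'',\Delta'\rangle$. The total absolute error over the window is $o(\varepsilon)$.

The $\mathrm E_n$-mean of this product is $\mathrm{tr}(\Gamma_n^2)\le\|\Gamma_n\|^2$. Lemma A.6 gives

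$$\limsup_N\sum\max(c_n,0)=o(\varepsilon).$$

*Step 3: averaging.* More individuals give more information, so $I_N$ is at most the average of (7) over the window. The window has about $\varepsilon N$ points. Thus the second term has limiting average at most $o(1)$ as $\varepsilon\to0$. For the first term, $\mathrm EM_{n+1}^2\le\mathrm EM_{n_1}^2$, and the limit of the latter tends to $\mathrm Ea_1^2=\sigma^2$. ∎

### A.3 Proofs of theorems in section 2

*Proof of Theorem 1.* Condition (C1) is the law of large numbers. For (C4), we use the standard strategy of deducing concentration from that of the log marginal likelihood (see Barbier et al., 2019).

*Step 1: the mean.* The matrix $\mathrm E(\bar B_n^\top\bar B_n)$ is bounded and nondecreasing in $n$. By Helly's theorem, along a subsequence it converges at $n=\lfloor\alpha m\rfloor$ to a monotone function $Q(\alpha)$.

For a unit vector $v$, put $\hat b=n^{-1}\sum_{i\le n}g_i\tilde x_i^\top v$. Then

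$$\mathrm E(\hat b^\top\bar B_nv)=\mathrm E\|Bv\|^2,\qquad\mathrm E\|\hat b\|^2\le C(1+m/n),$$

so $Q(\alpha)\succ0$.

For almost every $\alpha$, the function $Q$ is differentiable at $\alpha$ and continuous at all its positive rational multiples. It therefore suffices to show that $B^\top B'$ concentrates whenever $n/m$ tends to a continuity point of $Q$.

At such a point, adding $o(m)$ individuals changes $\bar B_n$ by $o(1)$ in $L^2$. Lemma A.1(ii) gives $\mathrm E\|\mathcal C_n\|^2\to0$, and hence $B^\top B'-\bar B_n^\top\bar B_n\to0$. Both conclusions persist if we also condition on any function of $o(m)$ further individuals. It remains to show that $\|\bar B_nv\|^2$ concentrates for each $v\neq0$.

*Step 2: probes.* Take $p$ further individuals, the $s$th having exposure $s$ recorded, and form

$$g^*=p^{-1/2}\sum_sg^{(s)},\qquad w^*=p^{1/2}\sum_sv_sx_s^{(s)} .$$

Then $g^*$ is standard normal. Given $(B,g^*)$, the variable $w^*$ is normal with mean $v^\top B^\top g^*$. Its variance is a smooth function of $B^\top B$, is bounded away from zero, and converges to a constant $\varsigma$. Call $(g^*,w^*)$ a probe. With probability tending to one, $k\to\infty$ probes require only $O(k)$ individuals.

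Let $Z_k$ be the marginal density of the phenotypes of $n$ individuals and $k\le m$ probes, given their genotypes. We show that

$$\mathrm E|\log Z_k-\mathrm E\log Z_k|\le m\epsilon_m,\qquad\epsilon_m\to0,\tag{8}$$

uniformly in $k$.

Deleting one observation changes $\log Z_k$ by a log predictive density. This is bounded above, and Jensen's inequality bounds it below by a posterior average of log densities. Its second moment is therefore bounded, whatever the other observations and the true $B$. The Efron–Stein inequality gives $\mathrm{var}(\log Z_k\mid B)\le Cm$.

Put $F(B)=\mathrm E(\log Z_k\mid B)$. By (C2), the laws of one observation under $B$ and $B^*$ have Hellinger distance at most $C\|B-B^*\|$. Replacing the observations one at a time gives

$$|F(B)-F(B^*)|\le Cm\|B-B^*\|.$$

The function $F$ is invariant under row permutations. The empirical law of the rows of $\sqrt m\,B$ converges to $G$ in the 2-Wasserstein distance. Two independent copies of $B$ can thus be permuted to lie within $o_P(1)$ of each other. This proves (8), and we may assume $\epsilon_m\ge m^{-1/2}$.

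*Step 3: conclusion.* Take $k=\lceil m\sqrt{\epsilon_m}\rceil$. The difference $\log Z_k-\log Z_0$ is the sum of the $k$ successive log predictive densities of the probes. By Step 1 and Lemma A.2, each predictive density is asymptotically normal with variance $\varsigma+v^\top\Psi v-\|\bar B_nv\|^2$. The second moment bound and the martingale law of large numbers give

$$\frac{\log Z_k-\log Z_0}k=-\frac12-\frac12\log\big\{2\pi(\varsigma+v^\top\Psi v-\|\bar B_nv\|^2)\big\}+o_P(1).$$

The left side concentrates by (8). Hence so does $\|\bar B_nv\|^2$. ∎

*Proof of Theorem 2.* Use the path $\eta^\circ+r\dot\eta/\sqrt N$ for $|r|\le H'=H/\|\dot\eta\|$. On this path, $\sqrt N\,e^\top(\theta-\theta^\circ)=r\sigma^2$. Lemma A.7 holds for every local sequence, so the information is at most $\sigma^2+o(1)$ uniformly in $r$.

Project any estimate of $r\sigma^2$ onto $[-H'\sigma^2,H'\sigma^2]$. For large $H$, the squared error of the projection is at most the truncated loss of the original estimate.

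Take the squared-cosine prior on $[-H',H']$, whose Fisher information is $\pi^2/H'^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk of the projection below by

$$\frac{\sigma^4}{\sigma^2+o(1)+\pi^2/H'^2}.$$

Let $N\to\infty$ and then $H\to\infty$. ∎

### A.4 Proofs of theorems in section 3

*Proof of Theorem 3.* Work along a local sequence. Fix a large $K$, and put $t_0=1-1/K$ and $a=a_{t_0}$. For a fixed matrix $b$, define

$$\tilde a(D;b)=a(z,b^\top g)-\mathrm E\{a(z,b^\top g)\mid B\}.$$

*Step 1: expansion within a fold.* Condition on $B$ and the other folds. The vector $(h,\hat B^{(k)\top}g)$ is jointly normal. By Lemma A.3 and (C3), with probability tending to one, fold $k$ is an independent sample from a correctly specified score model. Its causal effect is exactly $\theta^N$, and its parameter and accuracy tend to $\eta_{t_0}$ and $q(t_0)$.

Under (C2), the usual Taylor expansion of the likelihood equations gives

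$$\sqrt N\,e^\top(\hat\theta-\theta^N)=T_K+o_P(1),\qquad T_K=\frac1{\sqrt N}\sum_k\sum_{i\in\text{fold }k}\tilde a(D_i;\hat B^{(k)}).\tag{9}$$

It also shows that $\hat V$ tends to the $\theta$-block of $\mathcal I_{t_0}^{-1}$. This block tends to $V^*$ as $K\to\infty$. Note that $\mathrm ET_K=0$.

*Step 2: the variance.* We prove that

$$\limsup_{K\to\infty}\overline{\mathrm E}T_K^2\le\sigma^2.\tag{10}$$

Fix a rational $\gamma\in(0,1)$. Use the window with $\varepsilon=\gamma/K$ and $n_0=N-N/K-1$. Since $q$ is differentiable at 1, (2) holds for large $K$ with a constant independent of $\gamma$.

For each $k$, let $b_k$ be the posterior mean given the other folds and $\nu_k$ auxiliary individuals. The auxiliary sets are disjoint, and the $\nu_k$ are independent and uniform on $\{0,\dots,\lfloor\varepsilon N\rfloor-1\}$. These individuals are used only in the proof.

Let $T_K'$ be $T_K$ with $b_k$ in place of $\hat B^{(k)}$. We have $\overline{\mathrm E}\|b_k-\hat B^{(k)}\|^2\le C\varepsilon$. Conditional independence within folds and the triangle inequality across folds give

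$$\overline{\mathrm E}(T_K-T_K')^2\le CK\varepsilon=C\gamma .$$

Label one individual of fold 1 as $D_1$ and one of fold 2 as $D_2$. Then

$$\mathrm ET_K'^2=\mathrm E\,\tilde a(D_1;b_1)^2+(N-N/K)\,c,\qquad c=\mathrm E\{\tilde a(D_1;b_1)\,\tilde a(D_2;b_2)\}.$$

The first term tends to $\sigma^2$ as $N\to\infty$ and then $K\to\infty$.

Obtain $b_1^-$ from $b_1$ by omitting $D_2$, and $b_2^-$ from $b_2$ by omitting $D_1$. Let $b_k^0$ omit the auxiliary individuals as well, and put $\Delta^{(k)}=b_k-b_k^-$. The triple $(b_k^0,b_k^-,\Delta^{(k)})$ has the law of $(\bar B_{n_0},\bar B_n,\Delta_n)$, with $n$ uniform in the window. Since $\tilde a$ is centered given $B$,

$$c=\mathrm E\big[\{\tilde a(D_1;b_1)-\tilde a(D_1;b_1^-)\}\{\tilde a(D_2;b_2)-\tilde a(D_2;b_2^-)\}\big].$$

Let $Y^{(1)}$ be the gradient of $\tilde a(D_1;b)$ at $b=b_2^0$, and let $Y^{(2)}$ be the gradient of $\tilde a(D_2;b)$ at $b=b_1^0$. The first factor in $c$ equals $\langle Y^{(1)},\Delta^{(1)}\rangle+R_1$. Given $B$ and all observations except $D_1$, Taylor's theorem bounds the $L^2$ norm of $R_1$ by

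$$C\|\Delta^{(1)}\|\big(\|\Delta^{(1)}\|+\|b_1^--b_1^0\|+\|b_1^0-b_2^0\|\big).$$

Compare $b_1^0$ and $b_2^0$ with the posterior mean given folds $3,\dots,K$. By (3), $\|b_1^0-b_2^0\|^2\le C/K+o_P(1)$. Averaging over the window and using Lemma A.5(i) gives

$$\overline{\mathrm E}(NR_1^2)\le C/K,\qquad \overline{\mathrm E}\big(N\langle Y^{(1)},\Delta^{(1)}\rangle^2\big)\le C .$$

The second factor is treated in the same way.

Now condition on everything except $D_1$ and $D_2$. The mean of the product of the two linear terms is

$$\mathrm{tr}\big\{\mathrm E(\Delta^{(2)}\otimes Y^{(1)})\ \mathrm E(\Delta^{(1)}\otimes Y^{(2)})\big\}.$$

Each operator has the law of the centered version of $\Gamma_n$ in Lemma A.6. Therefore

$$\limsup_NN|c|\le\varepsilon^{-1}\,\overline{\mathrm E}\sum\|\Gamma_n\|^2+CK^{-1/2},$$

which tends to zero as $K\to\infty$. Letting $\gamma\to0$ proves (10).

*Step 3: normality.* We use the fact that equality in the Cramér–Rao inequality forces an exponential family (Wijsman, 1973).

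The preceding bounds do not depend on the local sequence. If the theorem failed, it would fail along a local sequence $\eta^N$ and a diagonal sequence $K,N\to\infty$. We can choose $N$ so large relative to $K$ that (9), (10) and Lemma A.7 hold uniformly on every $\mathcal U_N(H)$ along this sequence.

Consider the law of $\sqrt N\,e^\top(\hat\theta-\theta^N)$ under $\eta^N+r\dot\eta/\sqrt N$. These laws are tight for each $r$, and Lemma A.7 makes them equicontinuous in $r$. Along a subsequence they converge weakly to laws $P_r$ for all $r$. By (9) and (10), $P_r$ has mean $r\sigma^2$ and variance at most $\sigma^2$.

Let $\psi_r$ be the square root density of $P_r$ with respect to a common dominating measure. Hellinger distance decreases under measurable maps and is weakly lower semicontinuous. Lemma A.7 therefore gives

$$\|\psi_r-\psi_{r'}\|_{L^2}\le\sigma|r-r'|/2 .$$

Thus $\psi_r$ has an $L^2$ derivative $\dot\psi_r$ for almost every $r$, of norm at most $\sigma/2$. The means satisfy

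$$\sigma^2(r'-r)=\int(w-r\sigma^2)(\psi_{r'}+\psi_r)(\psi_{r'}-\psi_r).$$

As $r'\to r$, the function $(w-r\sigma^2)\psi_{r'}$ stays bounded in $L^2$ and converges weakly. Dividing by $r'-r$ gives

$$\sigma^2=2\int(w-r\sigma^2)\psi_r\dot\psi_r\le2\cdot\sigma\cdot\frac\sigma2 .$$

Equality in the Cauchy–Schwarz inequality forces $2\dot\psi_r=(w-r\sigma^2)\psi_r$. Solving this equation on bounded sets of $w$ gives

$$dP_r=\exp(rw-r^2\sigma^2/2)\,dP_0 .$$

Every $P_r$ has mass one, so $P_0$ has the moment generating function of $\mathcal N(0,\sigma^2)$. This contradicts the assumed failure. The statement for $\hat V$ follows from Step 1. ∎

*Proof of Theorem 4.* We use the mixture argument of Barron (1987). Choose a countable family $(G_k,\eta^{[k]})$ that is dense in the product of the 2-Wasserstein space and $\mathcal K$. In model $k$, draw the rows of $\sqrt m\,B$ from $G_k$ and project $B$ onto the ball of radius $L$. Let $\hat P$ be the mixture of these models with weights $2^{-k}$.

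Couple the effects in model $k$ with the true effects. Convexity of relative entropy and (C2) give

$$\mathrm{KL}(P^{(n)}\,\|\,\hat P^{(n)})\le k\log2+Cn\{W_2(G,G_k)+\|\eta^\circ-\eta^{[k]}\|+o(1)\}.$$

Since $k$ is arbitrary, the left side is $o(n)$.

Let $P_j$ and $\hat P_j$ be the two predictive laws of $D_{j+1}$ given $\mathcal F_j$. Let $\check B_j$ be the projection of $\int g\tilde x^\top d\hat P_j$ onto the ball. Since $\int g\tilde x^\top dP_j=\bar B_j$, the Cauchy–Schwarz inequality and (1) give

$$\|\check B_j-\bar B_j\|^2\le C\int\Big(\sqrt{dP_j}-\sqrt{d\hat P_j}\Big)^2\le C\,\mathrm{KL}(P_j\,\|\,\hat P_j).$$

The chain rule yields $\sum_{j<n}\mathrm E\|\check B_j-\bar B_j\|^2=o(n)$. Hence some $j\le n-\sqrt n$ with $j=n-o(n)$ satisfies $\mathrm E\|\check B_j-\bar B_j\|^2\to0$. At a continuity point of $Q$, this candidate reaches the Bayes risk for $n$ individuals.

Choose $\hat B_n$ among the $\check B_j$ with $j\le n-\sqrt n$ by minimizing the average of $\|\tilde x_i-\check B_j^\top g_i\|^2$ over the last $\lfloor\sqrt n\rfloor$ individuals. The conditional mean of this criterion is $\|\check B_j-B\|^2$ plus a term that does not depend on $j$. Its summands are sub-exponential. By Bernstein's inequality and a union bound, the criterion is within $o_P(1)$ of its conditional mean uniformly in $j$. Thus $\hat B_n$ is optimal. ∎

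*Proof of Theorem 5.* In the score model, the recorded traits are normal with mean $(\Pi\omega)_T$ and covariance $\Upsilon_{TT}$, where $\Pi=JA$. The mean and covariance parameters are orthogonal, and the information for $\mathrm{vec}(\Pi)$ is the Kronecker product of $q$ and $\Lambda$.

The map $(\theta,A)\mapsto\Pi$ is locally invertible, and $d\theta^\top=-\vartheta^\top d\Pi$ at $A=I_p$. The $\theta$-block of the inverse information is therefore $(\vartheta^\top\Lambda^{-1}\vartheta)\,q^{-1}$. ∎

## References

Angrist, J. D. and A. B. Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics* 13.

Barbier, J., F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences* 116.

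Barron, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer.

Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* 62.

Bickel, P. J. and Y. Ritov (1987). Efficient estimation in the errors in variables model. *The Annals of Statistics* 15.

Chamberlain, G. and G. Imbens (2004). Random effects estimators with many instrumental variables. *Econometrica* 72.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* 21.

Chioda, L. and M. Jansson (2009). Optimal invariant inference when the number of instruments is large. *Econometric Theory* 25.

Denault, W. R. P. et al. (2022). Cross-fitted instrument: a blueprint for one-sample Mendelian randomization. *PLoS Computational Biology* 18.

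Diaconis, P. and D. Freedman (1984). Asymptotics of graphical projection pursuit. *The Annals of Statistics* 12.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hahn, J. (2002). Optimal inference with many instruments. *Econometric Theory* 18.

Inoue, A. and G. Solon (2010). Two-sample instrumental variables estimators. *The Review of Economics and Statistics* 92.

Jiang, K., R. Mukherjee, S. Sen, and P. Sur (2022). A new central limit theorem for the augmented IPW estimator: variance inflation, cross-fit covariance and beyond. arXiv:2205.10198.

Kolesár, M. (2018). Minimum distance approach to inference with many instruments. *Journal of Econometrics* 204.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

Reeves, G. and H. D. Pfister (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Transactions on Information Theory* 65.

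Schur, F., N. Pfister, P. Ding, S. Mukherjee, and J. Peters (2026). Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.

Silverstein, J. W. and Z. D. Bai (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis* 54.

van der Laan, L., N. Kallus, and A. Bibaut (2025). Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729.

Wijsman, R. A. (1973). On the attainment of the Cramér–Rao lower bound. *The Annals of Statistics* 1.

Wu, Y., H. Kang, and T. Ye (2024). A more robust approach to multivariable Mendelian randomization. arXiv:2402.00307.

Yang, Y., N. Lorincz-Comi, and X. Zhu (2023). Unbiased estimation and asymptotically valid inference in multivariable Mendelian randomization with many weak instrumental variables. arXiv:2301.05130.

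Ye, T., J. Shao, and H. Kang (2021). Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. *The Annals of Statistics* 49.

Zhao, Q., Y. Chen, J. Wang, and D. S. Small (2019). Powerful three-sample genome-wide design and robust statistical inference in summary-data Mendelian randomization. *International Journal of Epidemiology* 48.
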